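# Conservation laws and extended polymatroids; a descending-price proof of indexability

Claude

*Autonomous unpublished manuscript*

Bertsimas and Niño-Mora (1996) considered scheduling systems with finitely many job classes that obey generalized conservation laws and admit randomized policies. They proved that the performance region is an extended polymatroid, that every linear objective is optimized by a priority-index rule, and that the indices decompose across projects when the weights in the laws do. We give a short, self-contained proof of this theorem. A price is lowered continuously, and the index of a class is the price at which its deficit vanishes. As a result: (1) the indices are defined without breaking ties, (2) optimality follows from one inner product, and (3) decomposition requires no computation. We also verify the laws for branching bandits by a single sample-path argument, without interchanges. It covers the discounted case and, when busy periods have finite second moments, the undiscounted case.

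*Key words.* Stochastic scheduling, conservation laws, extended polymatroid, Gittins index.

## 1. Introduction

Many stochastic scheduling problems are solved by attaching a number to each job class and serving the classes in the order of these numbers. One explanation is geometric. The performance vectors of all policies fill a polytope, and priority rules sit at its vertices. This view was developed for multiclass queues by Coffman and Mitrani (1980), Federgruen and Groenevelt (1988), and Shanthikumar and Yao (1992), whose polytopes are bases of the polymatroids of Edmonds (1970). Tsoucas (1991) and Bhattacharya, Georgiadis and Tsoucas (1992) were led by the model of Klimov (1974) to a weighted version, the extended polymatroid.

Bertsimas and Niño-Mora (1996), cited below as BNM, found the general statement. Their main theorem (Theorems 4–6 of that paper) makes three assertions about a system that satisfies *generalized conservation laws*.

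1. *Performance region.* The laws describe the region exactly, and its vertices are the performance vectors of the static-priority policies.
2. *Indexability.* Any linear objective is optimized by ranking the classes according to indices, which an adaptive greedy algorithm computes.
3. *Decomposition.* If the weights of a project's classes do not involve other projects, neither do their indices.

For later accounts and extensions see Dacre, Glazebrook and Niño-Mora (1999), Niño-Mora (2001, 2002), Gittins, Glazebrook and Weber (2011, Chapter 5), and Frostig and Weiss (2016). The short proofs of the Gittins index theorem by Weber (1992) and Tsitsiklis (1994) use the dynamics of a bandit model. They do not apply to a system of which only the laws are known.

In the proofs of the general theorem known to us, the indices are the output of the algorithm, and the argument follows its steps. This has two costs. The algorithm removes one class at a time, so one must show that ties do no harm. Also, the $k$th step for a project is not the $k$th step for the whole system, so decomposition requires merging several runs.

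Our aim is to remove both costs by following the *value* of the index instead of the step number. Tied classes then leave together, and all projects share one clock. The three assertions follow in a few lines each, and the algorithm is afterwards recognized as the list of breakpoints of a path. Table 1 compares the two proofs.

**Table 1.** *What each step requires*

| Step | BNM | This paper |
|---|---|---|
| Indices are well defined | A second algorithm and a comparison of the two | The definition involves no choices |
| Any ranking by index is optimal | Complementary slackness and four equivalent optimality conditions | One inner product |
| Performance region | Vertex theory of polyhedra | A nearest point |
| Decomposition | Merged rankings and block triangular systems | Restriction of the path |
| Laws for branching bandits | Two interchange arguments | One partition of the busy period |

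Several ingredients are old. Summed over its linear pieces, our identity (2) is the familiar expansion of the objective along the greedy chain. It underlies the dual solution in BNM and the suboptimality bounds of Glazebrook and Garbe (1999), and Tsoucas (1991) had already proved the algorithm correct without duality. With unit weights it is the level-set formula behind the extension of Lovász (1983).

Continuous growth of dual variables is standard in primal-dual algorithms (Goemans and Williamson 1995), and BNM note that their algorithm is of primal-dual type. Varying a price is central in Whittle (1980), Weber (1992), Niño-Mora (2001, 2002) and Scully and Harchol-Balter (2021), where the price parametrizes a control problem for one project or job. Our contribution is to define the indices by a price path built from the weights and rewards alone, and to derive the whole theorem from that path.

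Section 2 shows the idea on an example. Sections 3 and 4 contain the complete proof of the main theorem. Section 5 verifies the laws for branching bandits, §6 deduces the Gittins index theorem, and §7 concludes. No result of BNM is assumed.

## 2. A two-armed bandit

Let the discount factor be $1/2$. One arm stays in state 1. The other starts in state 2 and alternates between states 2 and 3 when played. The rewards are $r=(3,6,0)$, and $x_i$ is the expected discounted number of plays in state $i$. Three of the conservation laws (see §6) are

$$x_1+x_2+x_3=2,\qquad x_1+\tfrac32x_3\ge 1,\qquad \tfrac32x_3\ge 0 .$$

All three are equalities under the priority order $2,1,3$.

Charge a large price $t$ per play, so that the states have deficits $(t-3,\,t-6,\,t)$, and lower $t$. At $t=6$ state 2 drops out, leaving $(3,0,6)$. Now let the deficits fall at the rates $(1,0,\frac32)$, the weights in the law for the remaining states. At $t=3$ state 1 drops out, leaving $(0,0,\frac32)$. The last deficit falls at rate $\frac32$ and vanishes at $t=2$. The indices are thus $(3,6,2)$.

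Adding up the decrements gives

$$r\cdot x=6(x_1+x_2+x_3)-3\left(x_1+\tfrac32x_3\right)-\tfrac32x_3\le 9,$$

with equality for the index order. Observe also that the departure of state 1 did not change the rate of state 3. This is the reason for decomposition.

## 3. Extended polymatroids

Let $N=\{1,\dots,n\}$. For each $S\subseteq N$ we are given a real number $b(S)$, with $b(\emptyset)=0$, and a vector $A^S\in\mathbb R^N$ that is positive on $S$ and zero elsewhere. Put

$$P=\{x\in\mathbb R^N:\ A^S\cdot x\ge b(S)\text{ for all }S\subseteq N,\quad A^N\cdot x=b(N)\}.$$

The *tails* of a permutation $\pi$ of $N$ are the sets $\{\pi_k,\dots,\pi_n\}$ and the empty set. The equations $A^S\cdot x=b(S)$ for the nonempty tails form a triangular system with positive diagonal. Call its unique solution $v(\pi)$.

**Assumption 1.** Every $v(\pi)$ belongs to $P$.

BNM then call $P$ an *extended contra-polymatroid*. They also require $b\ge0$ and $x\ge0$. We do not need the first condition, and it implies the second through the constraints for singletons.

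### 3.1. The descending price

Fix $r\in\mathbb R^N$. For large $t$, the *deficit vector* $w(t)=tA^N-r$ has positive coordinates. Lower the price $t$, and move $w$ continuously by the following rule:

> While $S$ is the set of positive coordinates, each $w_i$ with $i\in S$ falls at rate $A_i^S$. A coordinate that reaches zero stays there.

Thus, if $w(s)$ has support $S\neq\emptyset$, then $w(t)=w(s)-(s-t)A^S$ until the price has fallen by $\min_{i\in S}w_i(s)/A_i^S$. The support then shrinks and a new stage begins. After at most $n$ stages, $w=0$. The rule leaves no choice, so it defines one continuous, piecewise linear path on $\mathbb R$.

**Definition 1 (Allocation indices).** The index $\gamma_i$ is the price at which $w_i$ reaches zero.

The support of $w(t)$ is therefore

$$S(t)=\{i:\gamma_i<t\}.\tag{1}$$

Between breakpoints $w'(t)=A^{S(t)}$. Integrating, for any $M\ge\max_i\gamma_i$ we get

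$$MA^N-r=\int_{-\infty}^{M}A^{S(t)}\,dt .\tag{2}$$

### 3.2. Indexability

**Theorem 1 (Indexability).** *Let Assumption 1 hold, and let $\gamma_{\pi_1}\ge\dots\ge\gamma_{\pi_n}$. For every $x\in P$,*

$$r\cdot v(\pi)-r\cdot x=\int_{-\infty}^{\infty}\big[A^{S(t)}\cdot x-b(S(t))\big]\,dt\ \ge\ 0 .\tag{3}$$

*Hence $v(\pi)$ maximizes $r\cdot x$ over $P$, and $x\in P$ is a maximizer if and only if the constraint of every $S(t)$ is tight at $x$.*

*Proof.* Let $d=x-v(\pi)$, so that $A^N\cdot d=0$. By (1), each $S(t)$ is a tail of $\pi$, so

$$A^{S(t)}\cdot d=A^{S(t)}\cdot x-b(S(t))\ge0 .$$

This quantity is zero for $t>M$, and the inner product of (2) with $d$ gives (3). The last assertion holds because each set $S(t)$ persists over an interval of positive length. □

### 3.3. Extreme points

**Theorem 2 (Extreme points).** *Under Assumption 1, $P$ is the convex hull of the points $v(\pi)$, and these are exactly its extreme points.*

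*Proof.* Let $Q\subseteq P$ be that convex hull. Given $x\in P$, let $z$ be the point of $Q$ nearest to $x$, and put $r=x-z$. Then $r\cdot q\le r\cdot z$ for all $q\in Q$, since otherwise a small step from $z$ towards $q$ would come closer to $x$. Theorem 1 provides $\pi$ with $r\cdot x\le r\cdot v(\pi)\le r\cdot z$. Thus $\|x-z\|^2\le0$. Hence $P=Q$, and every extreme point is some $v(\pi)$.

Conversely, if $v(\pi)$ is the midpoint of two points of $P$, both satisfy the tail constraints of $\pi$ with equality. Both therefore equal $v(\pi)$. □

### 3.4. Index decomposition

For nonempty $K\subseteq N$, let $\gamma^K$ be the indices obtained on the ground set $K$ from the data $(r_i)_{i\in K}$ and $(A_i^S)_{i\in S\subseteq K}$.

**Theorem 3 (Index decomposition).** *Suppose that*

$$A_i^S=A_i^{S\cap K}\qquad\text{for all }S\subseteq N\text{ and }i\in S\cap K.\tag{4}$$

*Then $\gamma_i=\gamma_i^K$ for all $i\in K$.*

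*Proof.* For $i\in K$ and large $t$, we have $w_i(t)=tA_i^K-r_i$. While positive, $w_i$ falls at rate $A_i^{S(t)\cap K}$, and $S(t)\cap K$ is the set of positive coordinates in $K$. So $(w_i)_{i\in K}$ has the same start and the same rule as the path for $K$ alone. It is therefore that path. □

**Remark.** Condition (4) is also necessary if the conclusion is to hold for every $r$. For $r=-A^S$ the indices are $-1$ on $S$ and $0$ elsewhere. If $\gamma^K$ agrees with them, then (2) on the ground set $K$, with $M=0$, is (4).

### 3.5. The adaptive greedy algorithm

It remains to check that our indices are those of BNM. Their algorithm starts from $S_1=N$. For $k=1,\dots,n$ it computes

$$y_k=\max_{i\in S_k}\frac{r_i-\sum_{j<k}y_jA_i^{S_j}}{A_i^{S_k}},$$

picks a maximizer $\pi_k$, gives it the index $t_k=y_1+\dots+y_k$, and sets $S_{k+1}=S_k\setminus\{\pi_k\}$.

**Proposition 1.** *However ties are broken, $t_k=\gamma_{\pi_k}$. The possible outputs $\pi$ are exactly the rankings by nonincreasing index.*

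*Proof.* We show by induction that $t_k=\max_{i\in S_k}\gamma_i$, that the maximizers in step $k$ are the classes of $S_k$ with this index, and that $w(t_k)=\sum_{j\le k}y_jA^{S_j}-r$. For $k=1$ this describes the end of the first stage.

For $k>1$ the induction hypothesis gives $-y_k=\min_{i\in S_k}w_i(t_{k-1})/A_i^{S_k}$. If some classes of $S_k$ have index $t_{k-1}$, then they are the maximizers, $y_k=0$, and nothing moves. Otherwise $S_k=S(t_{k-1})$. Then $-y_k$ is the length of the next stage, the maximizers are the classes that leave at its end, and $w(t_k)=w(t_{k-1})+y_kA^{S_k}$. □

**Remark.** Since $w(t_n)=0$, we have $r=\sum_ky_kA^{S_k}$, with $y_k\le0$ for $k\ge2$. The optimal value is thus $\sum_ky_kb(S_k)$, and the $y_k$ form the optimal dual solution of BNM.

## 4. Systems that satisfy conservation laws

Consider a system with job classes $N$, in which each admissible policy $u$ has a performance vector $x^u\in\mathbb R^N$. Each permutation $\pi$ defines an admissible static-priority policy, with $\pi_1$ ranked highest and with performance $x^\pi$. As in BNM, performance is an expectation and policies may be randomized. The *performance region* $X=\{x^u\}$ is therefore convex.

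**Definition 2 (Generalized conservation laws).** The system satisfies *generalized conservation laws* if, for some $A$ and $b$ as in §3:

(i) every admissible $u$ has $A^S\cdot x^u\ge b(S)$ for all $S$, with equality for $S=N$;

(ii) $A^S\cdot x^\pi=b(S)$ whenever $S$ is a tail of $\pi$.

It satisfies the *reversed* laws if the same holds with $\le$ in (i).

**Theorem 4 (Bertsimas and Niño-Mora 1996).** *Suppose that the system satisfies generalized conservation laws.*

(a) *$X$ is the extended contra-polymatroid $P$, and its vertices are exactly the vectors $x^\pi=v(\pi)$.*

(b) *For every $r$, the adaptive greedy algorithm returns indices $\gamma$ that depend only on $(r,A)$. Every static-priority policy that ranks the classes by nonincreasing index maximizes $r\cdot x^u$. An arbitrary admissible policy is optimal if and only if it satisfies the law of every set $S(t)$ with equality.*

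(c) *If $N$ is partitioned into projects $K$, each satisfying (4), then the indices of each project are obtained by running the algorithm on that project alone.*

*Under the reversed laws the same conclusions hold, with the inequalities defining $P$ reversed (an extended polymatroid) and with minimization in (b).*

*Proof.* By (ii), $x^\pi=v(\pi)$, and by (i), $X\subseteq P$. So Assumption 1 holds. Since $X$ is convex and contains every $v(\pi)$, Theorem 2 gives (a). Theorem 1 and Proposition 1 give (b), and Theorem 3 then gives (c). For the reversed laws, apply this to $-x^u$ and $-b$. □

**Remarks.**

1. In the reversed case BNM include $x\ge0$ among the constraints. For nonnegative performance measures, part (a) shows that this constraint is redundant.
2. A policy that always serves a job of largest index gives priority to the complement of each $S(t)$. Definition 2 guarantees equality for such a policy when it breaks ties in a fixed order. If equality for $S$ holds under *every* policy that gives priority to $S^c$, as it does in §5, then (b) allows ties to be broken in any admissible way.

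## 5. Branching bandits

In the model of Meilijson and Weiss (1977) and Weiss (1988), a single server starts with a given finite set of jobs. A job of class $i$ needs a finite service time $\xi_i\ge0$, not almost surely zero. On completion it is replaced by finitely many children, $\nu_{ij}$ of them of class $j$. The joint law of $(\xi_i,(\nu_{ij})_j)$ is arbitrary, and each job makes an independent draw from the law of its class.

Admissible policies are nonanticipative, nonidling and nonpreemptive, and may be randomized. An *$S$-job* is a job whose class is in $S$. A policy *gives priority to $S^c$* if it never starts an $S$-job while an $S^c$-job is present.

### 5.1. A sample-path inequality

Draw all the family trees in advance, hidden from the policy, and let $B\in[0,\infty]$ be their total service time. Fix $S$. For a job $J$, let $T_J$ be the total service time of $J$ and of all jobs reached from $J$ by repeatedly passing to an $S^c$-child. Thus $T_J$ is the service time of $J$ plus the sum of $T_{J'}$ over its $S^c$-children $J'$.

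Write $T_i^{S^c}$ for a variable with the law of $T_J$ when $J$ has class $i$. Write $T_0^{S^c}$ for the sum of $T_J$ over the initial $S^c$-jobs. None of these quantities depends on the policy.

Let the policy start the jobs $J_1,J_2,\dots$ at times $0=\tau_1\le\tau_2\le\cdots$.

**Proposition 2.** *Almost surely, for nonnegative nonincreasing $f$,*

$$\sum_{k:\ J_k\text{ is an }S\text{-job}}\ \int_{\tau_k}^{\tau_k+T_{J_k}}f(s)\,ds\ \ge\ \int_{T_0^{S^c}}^{B}f(s)\,ds .\tag{5}$$

*If $B<\infty$, the reverse inequality holds for nonnegative nondecreasing $f$. Equality holds if the policy gives priority to $S^c$, and in particular whenever $S=N$.*

*Proof.* Let $D_k$ be $\tau_k$ plus the sum of $T_J$ over the $S^c$-jobs present when the $k$th choice is made. If there is a last service, define a final $\tau_k$ and $D_k$ at its completion. Then $D_1=T_0^{S^c}$, and the recursion for $T_J$ gives

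$$D_{k+1}=\begin{cases}D_k+T_{J_k}&\text{if }J_k\text{ is an }S\text{-job},\\ D_k&\text{otherwise.}\end{cases}$$

Also $\tau_k\le D_k\le B$, since $D_k$ adds the service times of distinct jobs.

If the trees are finite, $\tau_k$ reaches $B$. Otherwise there are infinitely many services. For some fixed $\varepsilon>0$, each lasts at least $\varepsilon$ with conditional probability at least $\varepsilon$, so $\tau_k\to\infty$ almost surely. In either case $\sup_kD_k=B$.

Hence the intervals $[D_k,D_k+T_{J_k})$ belonging to $S$-jobs partition $[T_0^{S^c},B)$, where an interval starting at $\infty$ is empty. Replacing the starting point $D_k$ by $\tau_k\le D_k$ cannot decrease the integral of a nonnegative nonincreasing $f$. When $B<\infty$, it cannot increase the integral of a nondecreasing $f$. Under priority to $S^c$, we have $D_k=\tau_k$ at every $S$-job. □

### 5.2. The conservation laws

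Let $I_{ki}$ indicate that a $k$th service takes place and that $J_k$ has class $i$. Let $m_i$ be the expected number of class-$i$ jobs in the trees.

**Theorem 5 (Conservation laws for branching bandits).**

(a) *For $\alpha>0$, the measures $x_i^u=E_u\sum_kI_{ki}e^{-\alpha\tau_k}$ satisfy generalized conservation laws, with*

$$A_i^S=E\int_0^{T_i^{S^c}}e^{-\alpha s}ds\quad(i\in S),\qquad b(S)=E\int_{T_0^{S^c}}^Be^{-\alpha s}ds .$$

(b) *If $E[(T_i^N)^2]<\infty$ for all $i$, the measures $x_i^u=E_u\sum_kI_{ki}\tau_k$ satisfy the reversed laws, with*

$$A_i^S=E\,T_i^{S^c}\quad(i\in S),\qquad b(S)=\tfrac12E\big[B^2-(T_0^{S^c})^2\big]-\tfrac12\sum_{i\in S}m_iE\big[(T_i^{S^c})^2\big].$$

*In both cases the law for $S$ is an equality under every policy that gives priority to $S^c$.*

*Proof.* When $J_k$ is chosen, its service time and descendants are still unobserved. Given the history and $I_{ki}=1$, the variable $T_{J_k}$ therefore has the law of $T_i^{S^c}$. Take expectations in Proposition 2, term by term, all terms being nonnegative.

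For $f(s)=e^{-\alpha s}$, the left side of (5) has expectation $A^S\cdot x^u$. This gives (a).

In (b) we have $E[B^2]<\infty$, so almost surely the trees are finite and every job is served. For $f(s)=s$, the left side of (5) has expectation

$$A^S\cdot x^u+\tfrac12\sum_{i\in S}m_iE\big[(T_i^{S^c})^2\big].$$

This gives (b). In each case the equality for $S=N$ shows that $x^u$ is finite, and in (b) it shows the same for the $m_i$. □

**Remarks.**

1. BNM measure performance at completions instead of starts. This multiplies $x_i^u$ by $E[e^{-\alpha\xi_i}]$ in (a), and adds $m_iE[\xi_i]$ to it in (b). Theorem 5 thus gives their Theorems 7 and 9.
2. A job is present from its parent's completion, or time zero, until its own completion. So if $L_j(s)$ counts the class-$j$ jobs present, then in case (a)
$$\alpha E_u\int_0^\infty e^{-\alpha s}L_j(s)\,ds=L_j(0)+\sum_iE[\nu_{ij}e^{-\alpha\xi_i}]\,x_i^u-E[e^{-\alpha\xi_j}]\,x_j^u,$$
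and in case (b)
$$E_u\int_0^\infty L_j(s)\,ds=x_j^u+m_jE[\xi_j]-\sum_i\big(E[\nu_{ij}]\,x_i^u+m_iE[\xi_i\nu_{ij}]\big).$$
When these coefficients are finite, linear holding costs and completion rewards are affine in $x^u$. Theorem 4 then shows that an index policy is optimal.

## 6. The multiarmed bandit problem

Consider finitely many independent finite Markov chains, called projects, whose state spaces partition $N$. At each time $0,1,2,\dots$ one project is played. It earns $r_i$ in state $i$ and makes a transition, while the others are frozen. Rewards are discounted by $\beta\in(0,1)$.

**Corollary 1 (Gittins and Jones 1974).** *Each state has an index, determined by $\beta$ and the data of its own project, such that any policy that always plays a project of largest current index is optimal.*

*Proof.* This is a branching bandit with unit service times, one child per job, and $e^{-\alpha}=\beta$. Its expected reward is $r\cdot x^u$, with $x^u$ as in Theorem 5(a). After $A$ and $b$ are divided by $(1-\beta)/\alpha$,

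$$A_i^S=E\big[1+\beta+\dots+\beta^{T-1}\big],$$

where $T\ge1$, possibly infinite, is the number of plays that the project needs to return from $i$ to $S$. The project never leaves its state space $K$, so $T$ depends on $S$ only through $S\cap K$. This is (4). Apply Theorem 4 and the second remark after it. □

## 7. Conclusions

The three parts of the theorem of Bertsimas and Niño-Mora come from one piecewise linear path. Integrating its slope proves that index rules are optimal. Applying that fact to the direction from a nearest point identifies the performance region. Restricting the path to a project proves decomposition. The construction uses only the positivity of the weights, and the stochastic model enters only when the laws are verified.
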